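# The Optimal Guarantee for Stochastic Model Selection from the Prior Distribution of Training Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

When McAllester's PAC-Bayesian bound is optimized over posteriors, it depends on the sample only through the prior probability $F(t)$ that a concept has training loss at most $t$. This paper determines how far a guarantee based on $F$ can be improved, for independent identically distributed examples and losses in $[0,1]$. A new guarantee is given that depends on how quickly $F$ grows rather than on how small it is. A matching lower bound shows that for every $F$ there is a classification problem that nearly reproduces $F$ and in which no concept beats this guarantee by more than $1/m$, where $m$ is the sample size. When $-\frac1m\ln F$ has a limit, the best guarantee given that limit is a binomial form of the empirical Bayes formula of Robbins and Tweedie, minimized over the training loss. No independence between concepts is assumed. The optimum is attained by truncating the prior, and there are problems on which every Gibbs posterior is far from it.

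**Keywords:** PAC-Bayesian Learning, Lower Bounds, Shell Decomposition, Empirical Bayes, Gibbs Distribution.

## 1 Introduction

A PAC-Bayesian guarantee charges a learning algorithm for moving from a prior on concepts to a posterior that fits the data. The size of the charge is governed by how much prior probability lies at each level of training loss. McAllester [13] made this explicit for stochastic model selection, which predicts with a concept drawn from the posterior. Under regularity assumptions, if the prior induces a density $p$ on training losses, the best value of his bound on $m$ examples is approximately

$$\min_t\; t+\sqrt{\frac{\ln(1/p(t))}{2m}}. \tag{1}$$

He showed that no posterior makes his bound much smaller than (1). That result concerns one particular bound. It leaves open how much the distribution of training losses actually reveals about true loss.

A simple calculation suggests that it may reveal much more. Suppose that there are very many concepts and that they make errors independently of one another. The fraction $p_k$ of concepts with $k$ training errors is then a mixture of binomial probabilities. Among the concepts with $k$ errors, the average odds of a future error are

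$$\frac{k+1}{m-k}\cdot\frac{p_{k+1}}{p_k}.$$

This is an empirical Bayes identity of the kind associated with Robbins and Tweedie [15, 8]. With $t=k/m$ and $\beta=\ln(p_{k+1}/p_k)$, it suggests the true loss

$$\rho(t,\beta)\equiv\frac{te^{\beta}}{1-t+te^{\beta}}. \tag{2}$$

Formula (2) involves the slope of $\ln p$ and ignores its height. It can therefore be small when (1) is vacuous. Its derivation, however, uses an assumption that fails for nearly every concept class of interest.

This paper shows that (2), with the slope measured over a short window, is a valid upper bound under arbitrary dependence between concepts. It also shows that, in the large-sample limit, nothing better follows from the cumulative distribution of training losses on the logarithmic scale.

Section 2 states the results and section 3 compares them with earlier work. The proofs follow.

## 2 Summary of the Main Results

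A *problem* consists of a prior $P$ on a concept class, a distribution on instances, and a jointly measurable loss $l(c,x)\in[0,1]$. In a *finite classification problem* there are finitely many concepts and instances, and $l$ is 0-1 loss. The sample $S$ consists of $m\ge2$ independent draws from the instance distribution. We write $l(c)$ for true loss, $\hat l(c,S)$ for training loss, and $l(Q)$ for $E_{c\sim Q}\,l(c)$. As in [13], $\forall^\delta S$ means "with probability at least $1-\delta$ over $S$". For $0<\delta<1$ let

$$\Lambda\equiv\ln\frac{8m^7}{\delta},\qquad \eta\equiv\sqrt{\frac{\Lambda}{m}}.$$

The *grid points* are $0,1/m,\dots,1$. Define

$$F_S(t)\equiv P\big(\hat l(c,S)\le t\big),\qquad F_S(t;q)\equiv P\big(\hat l(c,S)\le t,\ l(c)\ge q\big).$$

A *profile* is a nonnegative nondecreasing function $F$ on the grid with $F(1)=1$. We extend it to $[0,\infty)$ as a right-continuous step function. The values of $F_S$ on the grid form the profile of the sample.

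Let $\operatorname{logit}p=\ln\frac p{1-p}$, and let $\mathrm{kl}$ denote the divergence between Bernoulli distributions. For $a\le b$ and $q<1$ define

$$\psi(a,b,q)\equiv\int_a^b(\operatorname{logit}q-\operatorname{logit}t)_+\,dt .$$

If $b\le q$ this equals $\mathrm{kl}(a\|q)-\mathrm{kl}(b\|q)$. It is the exponential rate at which the lower tail of a binomial distribution grows between $a$ and $b$. The first theorem says that the prior mass of concepts with true loss at least $q$ must grow about this fast or faster, however those concepts are correlated.

**Theorem 1** *For every problem, $\forall^\delta S$, the following holds for all grid points $a\le b$ and $q<1$ with $F_S(a;q)>0$.*

$$\sqrt{\psi(a,b,q)}\ \le\ \sqrt{\frac1m\ln\frac{F_S(b;q)}{F_S(a;q)}}+6\eta \tag{3}$$

This yields a bound for arbitrary posteriors. For a profile $F$ define

$$\Phi_F(a,q)\equiv\max_{b\ge a}\left[\psi(a,b,q)+\frac1m\ln\frac1{F(b)}\right],$$

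where $b$ ranges over grid points. Let $a(c)$ be $\hat l(c,S)$ rounded up to the grid. Let $q(c)$ be the largest grid point below 1 that is at most $l(c)$.

**Theorem 2** *For every problem we have the following.*

$$\forall^\delta S\ \ \forall Q\qquad \sqrt{E_{c\sim Q}\,\Phi_{F_S}(a(c),q(c))}\ \le\ \sqrt{\frac{D(Q\|P)}m}+7\eta$$

Keeping only $b=1$ in the definition of $\Phi$ gives the usual PAC-Bayesian bound in kl form, with a larger remainder. In effect, the other values of $b$ allow the prior to be conditioned on the data-dependent event $\hat l(c,S)\le b$.

We now choose a posterior. Let $Q_a$ be the prior conditioned on $\hat l(c,S)\le a$. For a profile $F$, say that grid points $a<b$ *exclude* a grid point $q<1$ if $F(a)>0$ and

$$\sqrt{\psi(a,b,q)}>\sqrt{\frac1m\ln\frac{F(b)}{F(a)}}+7\eta .$$

Let $U(F)$ be the least grid point excluded by some pair, or 1 if there is none. Let $Q^*$ be $Q_a$ for a pair $a<b$ that excludes $U(F_S)$, or $P$ if there is none.

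**Theorem 3** *For every problem, $\forall^\delta S$, whenever $a<b$ exclude $q$ for the profile $F_S$ we have $l(Q_a)\le q+1/m$. In particular,*

$$l(Q^*)\le U(F_S)+\frac1m .$$

*On the same event, for all grid points $a<b<1$ with $F_S(a)>0$,*

$$l(Q_a)\le\rho\!\left(b,\ \Big(\sqrt\beta+7\sqrt{\Lambda/r}\Big)^2\right)+\frac2m, \tag{4}$$

*where $r=m(b-a)$ and $\beta=\frac1r\ln\frac{F_S(b)}{F_S(a)}$.*

Inequality (4) is a rigorous form of (2). For bounded $\beta$, the correction to the slope vanishes as soon as the window is much wider than $\ln(m/\delta)$ errors. The prior mass $F_S(a)$ can be arbitrarily small.

The next theorem is the lower bound. To compare profiles we use

$$C_F(t)\equiv\sqrt{\frac1m\ln\frac1{F(t)}},$$

which, up to a constant factor, is the cumulative form of the complexity term in (1).

**Theorem 4** *For every $m\ge2$, every $\delta$, every profile $F$ and every grid point $q_0<U(F)$, there is a finite classification problem in which every concept has true loss at least $q_0$ and, $\forall^\delta S$, the following hold.*

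*(a) For all $t\in[0,1]$,*

$$C_F(t+\eta)-\eta\ \le\ C_{F_S}(t)\ \le\ C_F(t)+8\eta. \tag{5}$$

*(b) For all grid points $a\le q<1$ with $q\ge q_0$ and $F(a)>0$, some concept $c$ has $\hat l(c,S)=a$, $\ l(c)=q$ and $\ln\frac1{P(c)}=m\Phi_F(a,q)+\Lambda$.*

Taking $q_0=U(F)-1/m$ matches theorem 3. To make this precise, let $\delta<1/2$ and let $\mathcal G$ be any function of profiles such that, on every problem, $\forall^\delta S$ some posterior has true loss at most $\mathcal G(F_S)$. This event and the event of theorem 4 intersect. So for every $F$ there is a profile $F'$ within the tolerance (5) of $F$ with

$$\mathcal G(F')\ge U(F)-1/m .$$

Nothing is assumed about the form of $\mathcal G$ or about how its posterior is found.

Taking $q_0=0$ matches theorem 2. Any distribution on the pairs $(a,q)$ in part (b) is the joint distribution of training and true loss under a posterior with $D(Q\|P)\le m\,E\,\Phi_F(a,q)+\Lambda$.

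The tolerance disappears in the limit. Let $s:(0,1)\to[0,\infty]$ be nonincreasing and not identically infinite. A sequence of problems indexed by $m$ has *limit profile* $s$ if $-\frac1m\ln F_S(t)\to s(t)$ in probability at every continuity point of $s$. Define

$$R(s)\equiv\inf_t\ \rho\big(t,|s'(t)|\big), \tag{6}$$

where $t$ ranges over the points at which $s$ is finite and differentiable. In the next two theorems $\delta=1/m$.

**Theorem 5** *Every sequence of problems with limit profile $s$ satisfies $l(Q^*)\le R(s)+o(1)$ in probability. Conversely, for every $s$ there is a sequence of finite classification problems with limit profile $s$ in which every concept has true loss at least $R(s)-1/m$.*

Thus (6) is the optimal replacement for (1). The difference can be large. For $s(t)=\max(1-2t,0)$ we have $R(s)=0$. However, $\mathrm{kl}(t\|\frac12)\le(1-2t)\ln2\le s(t)$ for $t\le\frac12$, so neither (1) nor its kl form gives anything below $\frac12$.

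McAllester showed that for finite classes his bound is minimized by a Gibbs posterior, $dQ^\tau\propto e^{-\tau\hat l(c,S)}dP$. The optimal guarantee does not have this property.

**Theorem 6** *For any $0<u<v<1$ there is a sequence of finite classification problems such that, in probability, $U(F_S)\le u+o(1)$ and $\inf_{\tau\ge0}l(Q^\tau)\to v$.*

On these problems any valid bound that is minimized by a Gibbs posterior is at least $v-o(1)$ whenever it holds.

## 3 Related Work

The bound of [13] was sharpened to the kl form in work including that of Seeger [16] and Maurer [11]. Picard-Weibel, Clerico, Moscoviz and Guedj [14] show that, for a broad family of divergence-based bounds, the optimized bound is a function of $F_S$ that can only improve when $F_S$ increases. They conclude that such bounds need enough prior mass at low training loss. The optimal guarantee is not monotone in this way. The limit profile equal to $\mathrm{kl}(t\|\frac12)$ below $\frac12$, and zero above, puts more mass on low losses than the example following theorem 5, yet it has $R(s)=\frac12$.

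The closest earlier result is the computable shell bound of Langford and McAllester [10], which builds on Haussler, Kearns, Seung and Tishby [9]. It estimates the number of concepts with true loss near $q$ from the number with training loss near $q$, and then applies a union bound. In cumulative form this corresponds to the single choice $b=q$ in theorem 1. That choice also gives nothing below $\frac12$ in the example following theorem 5. The gain here comes from the levels $b$ strictly between training loss and true loss. At those levels the mass on a typical sample can be far below its expectation, so the estimate of [10] does not apply. The shell bound can also use the histogram above its mode, which is invisible in the limit profile.

Several bounds reduce the divergence term by localizing the prior, for example those of Catoni [3] and of Dziugaite and Roy [7]. Maurer [12] bounds the loss of a draw from a low-temperature Gibbs posterior in terms of the height of $F_S$. By theorem 6, no analysis confined to Gibbs posteriors of the given prior can match theorem 3.

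The idea that only the near-minimizers should matter appears in the large margin mechanism of Chaudhuri, Hsu and Song [5]. That mechanism is differentially private, and privacy implies generalization [2]. Their analysis concerns orders of magnitude. Formula (6) requires the exact growth rate $\psi$.

Efron [8] discusses Tweedie's formula as a correction for selection bias under a mixture model. I know of no earlier result showing that a formula of this kind is the exact worst case under arbitrary dependence.

The proof of theorem 1 uses an exchangeable pair of samples, a device familiar from Chatterjee's work on concentration [4]. It also borrows the combination of a positive supersolution with an exponential weight from Agmon's decay estimates [1]. The groups of independent concepts in the lower bound are versions of Derrida's random energy model [6]. Independent errors are also used to study tightness in [10].

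## 4 Proof of Theorem 1

The idea is to give each concept of true loss at least $q$ a weight that decreases with its training loss. If (3) fails, then replacing one example by a fresh one reduces the total weight in expectation. This remains true at all nearby samples. But the sample before the replacement and the sample after it are exchangeable, and we will see that this forces the failure to be rare.

If $a\ge q$ then (3) is trivial. If $a<q<b$ it follows from the case $b=q$. So it suffices to treat the fewer than $m^3/2$ triples with $a<b\le q<1$. We fix one and show that (3) fails for it with probability at most $16m^4e^{-\Lambda}$. A union bound then gives the theorem.

Let $\Psi=m\psi(a,b,q)$. We may assume $\Psi>36\Lambda$, since otherwise (3) is immediate. Put

$$A=ma,\qquad B=mb,\qquad \theta=\sqrt{\Lambda/\Psi}<\tfrac16,\qquad \sigma=1-3\theta .$$

Write $N_c(S)=m\,\hat l(c,S)$ and $G_S(y)=F_S(y/m;q)$. Let $S'$ be obtained from $S$ by replacing a uniformly chosen example with an independent new one. The pair $(S,S')$ is exchangeable, and $|N_c(S')-N_c(S)|\le1$ for every $c$.

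**The parameters.** Let $\lambda(y)=(\operatorname{logit}q-\operatorname{logit}(y/m))_+$ for $0<y<m$, with $\lambda(0)=\infty$ and $\lambda(y)=0$ for $y\ge m$. This function is nonincreasing, and $\int_A^B\lambda=\Psi$. Since $q\le1-1/m$, we have $\lambda(y)\le\ln(m^2/y)$ on $(0,m]$. Hence $\lambda\le2\ln m$ on $[1,\infty)$, and the integral of $\lambda$ over any interval of length 2 is at most $5\ln m$.

Choose $T\in(A,B)$ with

$$\int_T^B\lambda=\frac\Lambda\theta+6\ln m .$$

We have $\Lambda/\theta<\Psi/6$ and $11\ln m<2\Lambda<\Psi/18$. So $T$ exists and $\int_A^T\lambda>5\ln m$, which gives $T>A+2$.

Let $\nu=\lambda(T)$. Then $0<\nu\le2\ln m$ and $\nu(B-T)\ge\Lambda/\theta+3\nu$. With $j=\lceil\Lambda/(\theta\nu)\rceil$ and $\kappa=\Lambda/j$ we get

$$\sigma\nu\ge\theta\nu\ge\frac1m,\qquad \kappa\le\theta\nu,\qquad T+2+j\le B. \tag{7}$$

**The weight function.** For $y\ge-1$ define

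$$w(y)=\exp\left(\sigma\int_y^T\max\{\lambda(z+1),\nu\}\,dz\right),\qquad f(y)=\int_y^\infty w(z)\,dz ,$$

where the first integral is signed. Both functions are finite and positive. Since $w$ is decreasing, $f$ is decreasing and convex.

For $y\ge T-1$ we have $w(y)=e^{-\sigma\nu(y-T)}$, so

$$f(T-1)=\frac{e^{\sigma\nu}}{\sigma\nu}\le m^3. \tag{8}$$

Also $f(A)\ge w(A+1)$, so

$$\ln f(A)\ \ge\ \sigma\int_{A+2}^T\lambda\ \ge\ \Psi-3\theta\Psi-\frac\Lambda\theta-11\ln m. \tag{9}$$

We measure a relative change $\xi\ge0$ in weight by

$$\chi(\xi)=\begin{cases}\xi-1&\text{if }\xi\ge1,\\ e^{-\kappa}\xi^\theta(\xi-1)&\text{if }\xi\le1.\end{cases}$$

This counts increases in full and discounts decreases. It is convex, because $\xi^{1+\theta}-\xi^\theta$ is convex and the left derivative of $\chi$ at 1 is $e^{-\kappa}\le1$. Let $\gamma=1/(8m^4)$.

**Lemma 1** *If $l(c)\ge q$ and $N_c(S)\le T$, then*

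$$E\left[\chi\!\left(\frac{f(N_c(S'))}{f(N_c(S))}\right)\,\middle|\,S\right]\le-\gamma .$$

**Proof:** Let $y=N_c(S)$, $t=y/m$ and $\bar\lambda=\max\{\lambda(y+1),\nu\}$. Then $t<q$ and $\nu\le\bar\lambda\le\min\{\lambda(y),2\ln m\}$. For $z\ge y$ the ratio $w(z+1)/w(z)$ lies between $e^{-\bar\lambda}$ and $e^{-\sigma\nu}$. Integrating gives

$$e^{-\bar\lambda}\le\frac{f(y+1)}{f(y)}\le e^{-\sigma\nu}. \tag{10}$$

Let $\omega=e^{-2\theta\bar\lambda}$, which is at least $1/m$. Since $\kappa\le\theta\bar\lambda$, for $\xi\ge e^{-\bar\lambda}$ we have

$$\chi(\xi)\le\chi_0(\xi)\equiv\max\{\xi-1,\ \omega(\xi-1)\}.$$

The function $\chi_0$ is convex and increasing. So $h(d)=\chi_0(f(y+d)/f(y))$ is convex and decreasing on $[-1,1]$.

By (10), the expectation in the lemma is at most $E\,h(X'-X)$, where $X$ is the loss on the removed example and $X'$ is the loss on the new one. Given $S$, these are independent variables in $[0,1]$ with means $t$ and $l(c)$. By convexity, replacing them with independent Bernoulli variables of the same means cannot decrease the expectation. By monotonicity, neither can lowering the mean of $X'$ to $q$. Writing $\Delta_-=f(y-1)-f(y)$ and $\Delta_+=f(y)-f(y+1)$, we obtain

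$$E\,h(X'-X)\le\frac{t(1-q)\Delta_--\omega(1-t)q\,\Delta_+}{f(y)}. \tag{11}$$

Suppose $y>0$. For $z\ge y$ we have $w(z-1)\le e^{\sigma\lambda(y)}w(z)$, and so $\Delta_-\le e^{\sigma\lambda(y)}\Delta_+$. Also $t(1-q)=e^{-\lambda(y)}(1-t)q$. Therefore

$$t(1-q)\Delta_-\le e^{-3\theta\lambda(y)}(1-t)q\,\Delta_+\le\omega e^{-\theta\nu}(1-t)q\,\Delta_+ .$$

The resulting bound also holds for $y=0$, where the left side is zero. By (10), the right side of (11) is now at most

$$-(1-t)q\;\omega\,(1-e^{-\theta\nu})(1-e^{-\sigma\nu}).$$

Here $(1-t)q\ge(1-q)q\ge1/(2m)$ and $\omega\ge1/m$. By (7), each of the last two factors is at least $1/(2m)$. □

Next we sum over concepts. Let $\bar f(y)$ equal $f(y)$ for $y\le T+1$ and zero otherwise. Define

$$Z(S)=\int_{\{c\,:\,l(c)\ge q\}}\bar f(N_c(S))\,dP(c),\qquad V=32m^7,\qquad W=Ve^{\Lambda/\theta}.$$

**Lemma 2** *If $Z(S)>0$ and $Z(S)\ge V\,G_S(T+2)$, then $E[\chi(Z(S')/Z(S))\mid S]\le-\gamma/2$.*

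**Proof:** Let $H(x,x')=x\,\chi(x'/x)$ for $x>0$, and let $H(0,x')=x'$. On the closed nonnegative quadrant $H$ is continuous, convex and positively homogeneous, and $H(x,x')\le x'$. Jensen's inequality gives

$$H(Z(S),Z(S'))\le\int_{\{c\,:\,l(c)\ge q\}}H\big(\bar f(N_c(S)),\bar f(N_c(S'))\big)\,dP(c).$$

There are three cases for the integrand.

- If $N_c(S)\le T$, the truncation has no effect. By lemma 1 the conditional expectation of the integrand is at most $-\gamma\bar f(N_c(S))$.
- If $T<N_c(S)\le T+2$, both arguments of $H$ are at most $m^3$ by (8). The integrand is then at most $2m^3-\gamma\bar f(N_c(S))$.
- If $N_c(S)>T+2$, both arguments are zero.

Hence

$$E[H(Z(S),Z(S'))\mid S]\le-\gamma Z(S)+2m^3G_S(T+2)\le-\frac\gamma2Z(S).\qquad\square$$

**Lemma 3** *The probability that $Z(S)>0$ and $Z(S)\ge W\,G_S(B)$ is at most $16m^4e^{-\Lambda}$.*

**Proof:** Let $g(S)=0$ if $Z(S)=0$. Otherwise $G_S(T+1)>0$, and we define

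$$g(S)=\max_{i\in\{0,\dots,j\}}\ e^{\kappa i}\,\min\left\{\frac{Z(S)}{G_S(T+2+i)},\ W\right\}^\theta .$$

Let $g_0=W^\theta=e^\Lambda V^\theta$. On the event in the lemma, (7) gives $g(S)=e^\Lambda g_0$.

Suppose $g(S)>g_0$, let $i$ attain the maximum, and write $\xi=Z(S')/Z(S)$. Since $e^{\kappa i}\le e^\Lambda$, we have $Z(S)>V\,G_S(T+2+i)$, so lemma 2 applies to $S$. Since the term with index 0 is at most $g_0$, we also have $i\ge1$. Using index $i-1$ for $S'$, together with $G_{S'}(T+1+i)\le G_S(T+2+i)$, we get

$$g(S')\ge e^{-\kappa}\min\{1,\xi\}^\theta\,g(S). \tag{12}$$

Now let $Y=(\min\{g(S),g(S')\}-g_0)_+$. This variable is bounded and symmetric in $S$ and $S'$. Where it is positive, both $Z(S)$ and $Z(S')$ are positive. Where it is zero, we read any product with $Y$ as zero. Exchangeability gives

$$E\,[Y(\xi-1)]=\tfrac12E\,[Y(\xi+\xi^{-1}-2)]\ge0. \tag{13}$$

If $g(S)\le g_0$ then $Y=0$. If $g(S)>g_0$ then

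$$Y(\xi-1)\le g(S)\chi(\xi)+g_0 .$$

For $\xi\ge1$ this follows from $Y\le g(S)$. For $\xi<1$ it follows from $Y\ge e^{-\kappa}\xi^\theta g(S)-g_0$, which is a consequence of (12). Combining this inequality with (13) and lemma 2 gives

$$\frac\gamma2\,E\big[g(S)\mathbf 1\{g(S)>g_0\}\big]\le g_0 .$$

So $g(S)=e^\Lambda g_0$ with probability at most $2e^{-\Lambda}/\gamma$. □

To finish the proof of theorem 1, take a sample outside the event of lemma 3 with $G_S(A)>0$. Then $0<f(A)G_S(A)\le Z(S)<W\,G_S(B)$. By (9) and the choice of $\theta$,

$$\begin{aligned}
\ln\frac{G_S(B)}{G_S(A)}&\ge\Psi-3\theta\Psi-\frac{2\Lambda}\theta-\ln(32m^{18})\\
&\ge\Psi-5\sqrt{\Lambda\Psi}-3\Lambda\\
&\ge\big(\sqrt\Psi-6\sqrt\Lambda\big)^2 .
\end{aligned}$$

The last step uses $7\sqrt{\Lambda\Psi}\ge39\Lambda$. Taking square roots and dividing by $\sqrt m$ gives (3).

## 5 Proof of Theorems 2 and 3

Fix a sample for which the conclusion of theorem 1 holds. We will use the following inequality for $x,y,\epsilon\ge0$.

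$$(\sqrt x+\epsilon)^2+y\le(\sqrt{x+y}+\epsilon)^2 \tag{14}$$

Partition the concepts into cells $K_{a,q}$ according to the values of $a(c)$ and $q(c)$. There are at most $m(m+1)\le e^\Lambda$ cells. Consider a cell of positive prior probability, and note that $P(K_{a,q})\le F_S(a;q)$. For a grid point $b\ge a$, apply (3) and then (14) with

$$x=\frac1m\ln\frac{F_S(b)}{P(K_{a,q})},\qquad y=\frac1m\ln\frac1{F_S(b)}.$$

Maximizing over $b$ gives

$$\sqrt{\Phi_{F_S}(a,q)}\le\sqrt{\frac1m\ln\frac1{P(K_{a,q})}}+6\eta. \tag{15}$$

We may assume that $D(Q\|P)$ is finite, so $Q$ gives no weight to cells of prior probability zero. Passing to a partition does not increase divergence, and the entropy of the cell under $Q$ is at most $\Lambda$. Hence

$$E_{c\sim Q}\ln\frac1{P(K_{a(c),q(c)})}\le D(Q\|P)+\Lambda .$$

Theorem 2 now follows from (15) and the triangle inequality in $L^2(Q)$.

For theorem 3, suppose that $a<b$ exclude $q$. If $Q_a(l(c)\ge q)>1/m$, then

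$$\frac{F_S(b;q)}{F_S(a;q)}\le m\,\frac{F_S(b)}{F_S(a)} .$$

Since $\ln m\le\Lambda$, inequality (3) would contradict the exclusion. So $Q_a(l(c)\ge q)\le1/m$, and $l(Q_a)\le q+1/m$.

To prove (4), let $q$ be the least grid point strictly above the value of $\rho$ in (4). If $q=1$ there is nothing to prove. Otherwise

$$m\psi(a,b,q)\ge r(\operatorname{logit}q-\operatorname{logit}b)>\big(\sqrt{r\beta}+7\sqrt\Lambda\big)^2 .$$

So $a<b$ exclude $q$, and (4) follows.

## 6 Proof of Theorem 4

Call a pair of grid points $(a,q)$ *admissible* if $a\le q<1$, $q\ge q_0$ and $F(a)>0$. There are at most $m^2$ such pairs. For each of them create a group of

$$n_{a,q}=\left\lceil(m+1)\Lambda\,e^{m\,\mathrm{kl}(a\|q)}\right\rceil\le2m\Lambda\,e^{m\,\mathrm{kl}(a\|q)}$$

concepts, each with error rate $q$ and prior probability $e^{-m\Phi_F(a,q)-\Lambda}$.

Since $\Phi_F(a,q)\ge\mathrm{kl}(a\|q)$, the groups have total probability at most $2m^3\Lambda e^{-\Lambda}$. This is at most 1, because both $\Lambda$ and $2m^3$ are at most $e^{\Lambda/2}$. Give the remaining probability to a concept that always errs.

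An instance is a vector of independent bits, one for each concept, whose means are the assigned error rates. Each concept predicts its own bit, and the correct label is always 0. This is a finite classification problem in which every concept has true loss at least $q_0$.

We use two standard binomial estimates for a concept of error rate $q$. Its training loss is at most $t$ with probability at most $e^{-m\psi(t,1,q)}$. Its training loss equals a grid point $a$ with probability at least $e^{-m\,\mathrm{kl}(a\|q)}/(m+1)$. Consider the following three events.

1. *Each group $(a,q)$ contains a concept of training loss exactly $a$.* By independence, this fails with probability at most $m^2e^{-\Lambda}$.

2. *No group $(a,q)$ contains a concept of training loss at most $a-\eta$.* Only groups with $a\ge\eta$ matter. The derivative of logit is at least 4, so for these groups $\psi(a-\eta,1,q)\ge\mathrm{kl}(a\|q)+2\eta^2$. The event therefore fails with probability at most $2m^3\Lambda e^{-2\Lambda}\le e^{-\Lambda}$.

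3. *For every grid point $b$, the concepts of training loss at most $b$ in groups with $a\le b$ have total prior probability at most $e^\Lambda F(b)$.* The expected contribution of one such group is at most
$$2m\Lambda e^{-\Lambda}\,e^{m\psi(a,b,q)-m\Phi_F(a,q)}\le2m\Lambda e^{-\Lambda}F(b).$$
So the expected total is at most $F(b)$. By Markov's inequality the event fails with probability at most $(m+1)e^{-\Lambda}$.

The failure probabilities sum to less than $\delta$. Assume that all three events occur. The first gives part (b).

The left inequality of (5) is trivial if $t+\eta\ge1$. Otherwise let $b$ be $t+\eta$ rounded down to the grid. A concept of training loss at most $t$ has training loss at most $b$, and by the second event it lies in a group with $a\le b$. The third event gives $F_S(t)\le e^\Lambda F(t+\eta)$, which implies the left inequality.

For the right inequality it suffices to consider a grid point $a<1$ with $F(a)>0$. Let $q=\max\{a,q_0\}$, so that $(a,q)$ is admissible. We claim that

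$$\sqrt{\Phi_F(a,q)}\le C_F(a)+7\eta. \tag{16}$$

If $q=a$, then $\psi(a,b,q)=0$ for all $b$, and $\Phi_F(a,q)=C_F(a)^2$. If $q=q_0$, then no pair excludes $q$, since $q_0<U(F)$. So for every grid point $b\ge a$,

$$\sqrt{\psi(a,b,q)}\le\sqrt{\frac1m\ln\frac{F(b)}{F(a)}}+7\eta,$$

and (14) gives (16).

By the first event, $F_S(a)\ge e^{-m\Phi_F(a,q)-\Lambda}$. Together with (16) this yields $C_{F_S}(a)\le C_F(a)+8\eta$.

## 7 Proof of Theorems 5 and 6

Consider a sequence of problems with limit profile $s$. Let $s$ be finite and differentiable at $t$, and fix $q$ with $\rho(t,|s'(t)|)<q<1$. As $b$ decreases to $t$,

$$\frac{\psi(t,b,q)}{b-t}\to\operatorname{logit}q-\operatorname{logit}t>|s'(t)| .$$

So there is a continuity point $b\in(t,1)$ of $s$ with $\psi(t,b,q)>s(t)-s(b)$.

Round $t$, $b$ and $q$ up to the grid. The rounded values of $t$ and $b$ eventually lie between continuity points of $s$ as close to $t$ and $b$ as we like. Since $F_S$ is monotone, $-\frac1m\ln F_S$ at these rounded values converges in probability to $s(t)$ and $s(b)$. As $\eta\to0$, the rounded value of $q$ is excluded with probability tending to 1. Hence $U(F_S)\le R(s)+o(1)$ in probability, and theorem 3 gives the first part of theorem 5.

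For the converse, set $s(1)=0$. Let $F(0)=0$, and let $F(t)=e^{-ms(t)}$ at the other grid points. Let $q_0$ be $R(s)$ rounded down to the grid. The function $s$ is finite on an interval and differentiable almost everywhere on it, so $q_0\le R(s)<1$.

At every point where $s$ is finite and differentiable we have $|s'(t)|\ge(\operatorname{logit}q_0-\operatorname{logit}t)_+$. So for grid points $a<b$ with $F(a)>0$, monotonicity of $s$ gives

$$\frac1m\ln\frac{F(b)}{F(a)}=s(a)-s(b)\ge\int_a^b|s'(t)|\,dt\ge\psi(a,b,q_0).$$

Since $\psi$ is nondecreasing in $q$, no grid point up to $q_0$ is excluded, and $q_0<U(F)$. Theorem 4 now supplies problems in which every concept has true loss at least $R(s)-1/m$. By (5) they have limit profile $s$. This proves theorem 5.

For theorem 6, let

$$k=\ln\frac1{1-v},\qquad K=\frac{8k}u,\qquad n=\lceil me^{mk}\rceil .$$

Take the following concepts, with independent errors as in section 6 and with prior proportional to the stated weights.

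- A concept $c_0$ with error rate $u$ and weight $e^{-mK}$.
- A concept $c_1$ with error rate $v$ and weight 1.
- A group of $n$ concepts, each with error rate $v$ and weight $e^{-mK}/n$.

With probability tending to 1, we have $\hat l(c_0,S)\ge u/2$ and some concept in the group makes no training errors. If $\tau\le mK/2$, comparison with $c_1$ gives $Q^\tau(c_0)\le e^{-mK/2}$. If $\tau\ge mK/2$, comparison with the concept making no errors gives

$$Q^\tau(c_0)\le ne^{-mKu/4}=ne^{-2mk}.$$

Both bounds tend to zero. Every concept other than $c_0$ has true loss $v$, so $\inf_\tau l(Q^\tau)\to v$ in probability.

Now fix $u<t<t'<v$, and round $t$ and $t'$ up to grid points $a$ and $b$. With probability tending to 1 we have $\hat l(c_0,S)\le a$ and $\hat l(c_1,S)>b$. The whole group weighs the same as $c_0$, so $F_S(b)\le2F_S(a)$. Since $\psi(a,b,b)\to\mathrm{kl}(t\|t')>0$, the pair $a<b$ excludes $b$ for large $m$. As $t'$ can be taken arbitrarily close to $u$, we get $U(F_S)\le u+o(1)$ in probability.

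## 8 Conclusion

Given the limit profile of training losses, the best guarantee for stochastic model selection is the empirical Bayes value (6). A truncated prior attains it under any dependence between concepts, and classes with independent errors show that it cannot be lowered.

The constants in $\eta$ have not been optimized, and older bounds can be numerically better at moderate sample sizes. The lower bound applies to selecting a concept, deterministically or at random, and does not limit voting. It concerns the cumulative profile up to the tolerance (5). It remains open exactly how much more can be learned from the part of the histogram above its mode.
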